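# The Rigidity of Bayes' Rule in Generalized Variational Inference and the Price of Robustness to the Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized variational inference (GVI) replaces the Kullback–Leibler (KL) divergence in the variational form of Bayes' rule by another divergence. The hope is to do better than Bayes when the prior or the model is wrong, and about as well when both are right. We show that these aims conflict for every divergence that satisfies the data processing inequality. Suppose that GVI is within a constant factor of Bayes on correctly specified normal means problems. Then, for every prior and every payoff, its posterior is within $O(\sqrt I)$ of the Bayesian posterior in KL divergence, up to logarithms, where $I$ is the KL divergence of the Bayesian posterior from the prior. We also characterize the divergences that are consistent whenever Bayes is exponentially consistent: their risk measures are asymptotically entropic. Finally, for Gaussian priors of Sobolev type, we determine the exact exchange rate between improving on Bayes under a misspecified prior and losing to it under a correct one. A constraint on the KL divergence attains this rate, whereas a fixed learning rate does not.

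## 1. Introduction

Given a prior $\Pi$ on a parameter space $\Theta$ and a payoff $X(\theta)=\sum_{n=1}^N m(\theta,y_n)$, generalized variational inference reports a solution of

$$
\mathcal R(X)\triangleq\sup_P\,\{\mathbb E_P[X]-D(P\|\Pi)\},\tag{1}
$$

where $D$ is a divergence (Knoblauch, Jewson and Damoulas, 2022). When $D$ is the KL divergence, the optimal value is the entropic risk $\mathcal E(X)\triangleq\log\mathbb E_\Pi[e^X]$ and the solution is $\Pi_X\triangleq e^{X-\mathcal E(X)}\Pi$. We call $\Pi_X$ the Bayesian posterior, whether or not $X$ is a log-likelihood.

The main reason to change $D$ is misspecification. Javeed, Kouri and Surowiec (2023) identified $\mathcal R$ as a risk measure and introduced coherent GVI (CGVI), in which a constraint on the divergence replaces the penalty. In a one-dimensional experiment with a wrong prior and a wrong model, their Rényi and total variation posteriors clearly outperformed Bayes. They asked which other divergences have such advantages, and they left the choice of divergence open. Any answer must account for the cost of a divergence when nothing is misspecified, since one can always escape a bad prior by ignoring it.

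In this paper, we determine this cost for all divergences that satisfy the data processing inequality. We require neither convexity nor an integral form, and $D$ may depend on $N$.

Our first result is a rigidity theorem. Suppose that, in correctly specified normal means problems of any dimension, the mean squared error of the GVI posterior is at most $L$ times that of Bayes, plus $L$ times the noise variance. Then, in every problem, every solution $P$ of (1) satisfies

$$
D_{\rm KL}(P\|\Pi_X)\le C\left(\sqrt{L\,I\log B}+L\log B\right),\qquad I\triangleq D_{\rm KL}(\Pi_X\|\Pi).\tag{2}
$$

Here $C$ is an absolute constant and $B$, which measures the size of $X$, is typically of order $N$. Thus a constant-factor guarantee in one model forces agreement with Bayes to leading order in all models. In particular, GVI inherits every failure of the Bayesian posterior that occurs at an exponential rate of order $I\gg\log B$. A companion theorem gives a necessary and sufficient condition at the level of consistency.

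Our second result concerns fixed, standard priors. We compare an oversmoothing Gaussian prior with the correctly specified Gaussian prior, of smoothness $b$, that has the same Bayesian rate. A divergence that improves on Bayes by a factor $G$ in the first problem loses a factor of order at least $G^{1/(4b(b+1))}$ in the second. CGVI attains this bound. The obstruction comes from the form of (1), since adaptive estimators attain the minimax rate in both problems at once.

There are many axiomatic characterizations of the KL divergence and the entropic risk. They use exact identities, such as additivity, invariance under reweighting, or consistency of sequential updating (Shore and Johnson, 1980; Kupper and Schachermayer, 2009; Bissiri, Holmes and Walker, 2016; McAlinn and Takanashi, 2026; Trésor, van de Laar and de Vries, 2026). GVI gives up such identities deliberately in return for statistical performance, so we assume only performance. Among statistical results, Mildner, Giampouras and Damoulas (2025) obtain rates that hold for every prior when $D$ is bounded and the empirical loss is well separated. Westerhout and Nguyen (2026) solve (1) for the common divergences. To our knowledge, no lower bounds covering all data processing divergences were previously known.

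Several of our tools are classical. The link between data processing and law-invariant risk measures is due to Lacker (2018), and Lemma 1 is a version of the representation of Kusuoka (2001). Overfitting by light penalties is familiar from minimum description length (Grünwald and Langford, 2007; Zhu and Srebro, 2025). Our test priors are built from orthogonal codes for the Gaussian channel (Gallager, 1968). The Bayesian rates in Section 4 are those of van der Vaart and van Zanten (2008) and Castillo (2008).

The paper proceeds as follows. Section 2 fixes notation and shows how to move a posterior from one problem to another. Section 3 proves the rigidity theorems and applies them to common divergences. Section 4 establishes the exchange rate, using Gaussian estimates that we prove in Appendix A.

## 2. Background

In this section, we specify the class of divergences and relate (1) to the average value-at-risk.

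### 2.1 Notation and Problem Assumptions

All parameter spaces are standard Borel. A *divergence* assigns a number $D(P\|\Pi)\in[0,\infty]$ to each pair of probability measures on a common space, and satisfies:

- (D1) **Normalization:** $D(\Pi\|\Pi)=0$.
- (D2) **Data Processing:** $D(TP\|T\Pi)\le D(P\|\Pi)$ for every Markov kernel $T$.

Examples include the $\phi$-divergences, the Rényi divergences, and the divergences induced by law-invariant convex risk measures (Lacker, 2018). A nondecreasing function of a divergence is again a divergence if the function vanishes at zero. This covers learning rates. It also covers CGVI, for which the function is $0$ on $[0,\varepsilon]$ and $+\infty$ elsewhere. Setting $D=+\infty$ unless $P\ll\Pi$ preserves (D1) and (D2) as well.

A *problem* is a pair $(\Pi,X)$ with $X$ real-valued and $\Pi$-integrable. The supremum in (1) runs over all $P$ with $D(P\|\Pi)<\infty$ and $\mathbb E_P[X^-]<\infty$. If $\mathcal R(X)<\infty$, we call such a $P$ a *$D$-posterior* when its objective value is at least $\mathcal R(X)-1$. This tolerance removes questions of attainment. Adding a constant to $X$ does not change the $D$-posteriors.

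We will use the Donsker–Varadhan inequality and its consequence for events $E$:

$$
\mathbb E_Q[f]\le D_{\rm KL}(Q\|\Pi)+\log\mathbb E_\Pi[e^f],\qquad 
Q(E)\log\frac1{\Pi(E)}\le D_{\rm KL}(Q\|\Pi)+\log2.\tag{3}
$$

We also use the bound $\mathbb P(|Z|\ge x)\le e^{-x^2/2}$ for a standard normal $Z$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute until Section 4.

### 2.2 Connections Between Divergences and the Average Value-at-Risk

For $0\le K<\infty$, let

$$
\mathcal A_X(K)\triangleq\sup\{\mathbb E_Q[X]\mid Q\le e^K\Pi\},
$$

and set $\mathcal A_X(\infty)\triangleq\sup_\Theta X$. For finite $K$, this is the average value-at-risk of $X$, that is, its mean over the top fraction $e^{-K}$ of the prior. In particular, $\mathcal A_X(K)\ge\mathbb E_\Pi[X]$.

**Lemma 1 (Transfer).** *For every pair $(P,\Pi)$ there is a probability measure $w$ on $[0,\infty]$, called its spectrum, with the following properties.*

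1. *We have $P=\int Q_K\,w(\mathrm dK)$, where $Q_K\le e^K\Pi$ for finite $K$, and $w(\{\infty\})$ is the mass of the singular part of $P$. Consequently, $\mathbb E_P[X]\le\int\mathcal A_X\,\mathrm dw$ and $D_{\rm KL}(P\|\Pi)\le\int K\,\mathrm dw$.*
2. *Let $D(P\|\Pi)<\infty$ and let $(\Pi',X')$ be any problem. If $P\ll\Pi$, or if $X'$ attains its maximum, then*
$$\int\mathcal A_{X'}\,\mathrm dw-D(P\|\Pi)\le\mathcal R(X').$$

**Proof.** Write $P=p\Pi+P_s$, where $P_s$ is carried by a $\Pi$-null set $\Theta_0$. Let $V$ be an independent uniform variable on $(0,1)$. Set $U=0$ on $\Theta_0$ and
$$U=\Pi(p>p(\theta))+V\,\Pi(p=p(\theta))$$
elsewhere. If $\theta\sim\Pi$, then $U$ is uniform and $p(\theta)=p^*(U)$ a.s., where $p^*$ is the nonincreasing rearrangement of $p$. If $\theta\sim P$, then $U$ has law $p^*(u)\,\mathrm du+P_s(\Theta)\delta_0$.

A nonincreasing density is a mixture of uniform densities on intervals $(0,e^{-K})$. Let $w$ be the mixing measure, with mass $P_s(\Theta)$ at infinity. Property 1 holds with $Q_K=\Pi(\cdot\mid U\le e^{-K})$ and $Q_\infty\propto P_s$.

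For property 2, construct a uniform variable $U'$ from $(\Pi',X')$ in the same way, with $X'$ in place of $p$. Consider the kernel that sends $\theta$ to $U$ and then draws $\theta'$ from $\Pi'(\cdot\mid U'=U)$. When $U=0$, it returns a maximizer of $X'$ if there is one, and a fixed point otherwise. This kernel maps $\Pi$ to $\Pi'$. It maps $P$ to a measure $P'$ with $\mathbb E_{P'}[X']=\int\mathcal A_{X'}\,\mathrm dw$ and $\mathbb E_{P'}[X'^-]\le\mathbb E_{\Pi'}[X'^-]$. By (D2), $D(P'\|\Pi')\le D(P\|\Pi)$. ∎

One problem plays a special role. For $K>0$ and $\ell\ge0$, let $\Pi_K$ be the prior on $\{0,1\}$ with $\Pi_K(\{1\})=e^{-K}$, and define

$$h(K,\ell)\triangleq\inf_P\{\ell P(\{0\})+D(P\|\Pi_K)\}.$$

Thus $-h(K,\ell)$ is the optimal value for the payoff $-\ell\mathbb 1_{\{0\}}$, whose average value-at-risk at $K'$ is $-\ell(1-e^{K'-K})^+$. Lemma 1 shows that, for any problem and any $t\in\mathbb R$,

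$$
\mathcal A_X(K')\ge t-\ell(1-e^{K'-K})^+\ \ \forall\,K'<\infty\quad\Longrightarrow\quad\mathcal R(X)\ge t-h(K,\ell).\tag{4}
$$

In particular, $h$ is nondecreasing in both arguments.

### 2.3 Correctly Specified Normal Means Problems

A *test prior* is a probability measure $\Pi$ with finite support $\Theta\subset\mathbb R^d$, where $d$ is arbitrary and $\Theta$ serves as the parameter space. We draw $\theta^\star\sim\Pi$ and observe $Y=\theta^\star+Z$ with $Z\sim\mathcal N(0,I_d)$. The payoff is the log-likelihood, which up to an additive constant is

$$X(\theta)=\langle Z,\theta-\theta^\star\rangle-\tfrac12|\theta-\theta^\star|^2.\tag{5}$$

We say that $D$ has *error at most $W$* at $\Pi$ if some measurable choice $y\mapsto P_y$ of $D$-posteriors satisfies
$$\mathbb E\int|\theta-\theta^\star|^2\,P_Y(\mathrm d\theta)\le W.$$
Measurable choices exist, because a measure that is within $1/2$ of optimal at $y$ is a $D$-posterior near $y$. Let $e(\Pi)$ be the same expectation for the Bayesian posterior. For $L\ge1$, we call $D$ *$L$-competitive* if it has error at most $L(1+e(\Pi))$ at every test prior.

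Finally, $\mathfrak P(A,M)$ denotes the set of test priors such that $|\theta|^2\le A$ on $\Theta$, $\log|\Theta|\le A$, and a draw $\theta$ from the Bayesian posterior satisfies $\mathbb P(\theta\ne\theta^\star)\le e^{-M}$. For such a draw, $(\theta,Y)$ and $(\theta^\star,Y)$ have the same law. Hence, for any estimator $\hat\theta$,

$$\mathbb P(\theta\ne\theta^\star)\le2\,\mathbb P(\hat\theta(Y)\ne\theta^\star).\tag{6}$$

## 3. Rigidity of the Bayesian Posterior

In this section, we bound the risk measure $\mathcal R$ from both sides in terms of its error at test priors. We then deduce (2) and characterize the consistent divergences.

### 3.1 Overfitting and Underfitting

Throughout, $C_0$ is a fixed, sufficiently large absolute constant. Our first lemma shows that a divergence that does not overfit is at least the KL divergence, up to lower-order terms.

**Lemma 2 (Overfitting).** *For every integer $J\ge1$ and every $M\ge1$, there is a test prior $\Pi_0\in\mathfrak P(C_0J,M)$ with $e(\Pi_0)\le2$ and the following property. If $D$ has error at most $W$ at $\Pi_0$, where $W\ge1$, then every pair $(P,\Pi)$ with spectrum $w$ satisfies*

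$$D(P\|\Pi)\ge\int\big[K\wedge J-5\log(2+K\wedge J)\big]\,w(\mathrm dK)-M-CW.$$

**Proof.** For $1\le j\le J$, take $n_j=\lceil18j^2e^j\rceil$ points $\theta_{ji}=\sqrt{2j}\,e_{ji}$, where all the $e_{ji}$ are orthonormal. Spread the mass $e^{-M}/(4j^3)$ uniformly over the points of level $j$, and put the remaining mass at the origin. Then $\mathbb P(\theta^\star\ne0)\le e^{-M}/3$, so (6) with $\hat\theta=0$ gives $\Pi_0\in\mathfrak P(C_0J,M)$. Moreover, $e(\Pi_0)\le4\,\mathbb E|\theta^\star|^2\le2$.

Consider the event that $\theta^\star=0$ and that, for all $j$,
$$\max_iZ_{ji}\ge\sqrt{2j}\qquad\text{and}\qquad\max_iZ_{ji}^2\le2\log(8j^2n_j).$$
Since $\mathbb P(Z_{ji}\ge\sqrt{2j})\ge e^{-j}/(6\sqrt j)$, these inequalities fail with probabilities at most $e^{-3j}$ and $1/(8j^2)$, respectively. The event therefore has probability at least $1/2$. We fix an outcome in it at which the chosen $D$-posterior $P_0$ satisfies $\mathbb E_{P_0}|\theta|^2\le2W$.

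Let $X_0$ be the payoff (5) at this outcome. Then $X_0(0)=0$ and $X_0(\theta_{ji})=\sqrt{2j}\,Z_{ji}-j$, so $|X_0(\theta)|\le C|\theta|^2$. Since $D\ge0$, it follows that
$$\mathcal R(X_0)\le1+\mathbb E_{P_0}[X_0]\le CW\qquad\text{and}\qquad\mathbb E_{\Pi_0}[X_0]\ge-C.$$

Level $j$ contains a point with payoff at least $j$ and prior mass at least $\exp(-M-j-5\log j-5)$. Given $K\in[0,\infty]$, let $k=K\wedge J$ and $j=\lfloor k-M-5\log(2+k)-5\rfloor$. If $j\ge1$, the point mass at that point shows that $\mathcal A_{X_0}(K)\ge j$. Otherwise we use $\mathcal A_{X_0}(K)\ge-C$. In both cases,
$$\mathcal A_{X_0}(K)\ge k-5\log(2+k)-M-C.$$
The result now follows from part 2 of Lemma 1 with $(\Pi',X')=(\Pi_0,X_0)$. ∎

In the other direction, a divergence that does not underfit must allow the posterior to move to a set of prior mass $e^{-K}$ at a cost of little more than $K$.

**Lemma 3 (Underfitting).** *Let $B\ge3$, $\log B\le M\le B$ and $W\ge1$. Suppose that $D$ has error at most $W$ at every prior in $\mathfrak P(C_0B,M)$, and set $H=M+W\log(eB/M)$. Let $(\Pi,X)$ be any problem with $\mathcal E(X)<\infty$ for which $I=D_{\rm KL}(\Pi_X\|\Pi)$ and $I'=\mathcal E(X)-\mathbb E_\Pi[X]$ satisfy $I+I'\le B$. Then*

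$$\mathcal R(X)\ge\mathcal E(X)-C\big(\sqrt{IH}+H\big).$$

**Proof.** *Step 1: reduction to two points.* We may assume that $\mathcal E(X)=0$. Then $\mathbb E_{\Pi_X}[X]=I$ and $\mathbb E_{\Pi_X}[X^-]\le1$. Hence $\Pi_X(X>4I+4)\le1/4$, while $\Pi_X(X<-1)\le1/e$. There is therefore an integer $j\in[-1,4I+4]$ with $\Pi_X(j\le X<j+1)\ge1/(12I+18)$, so that

$$\Pi(X\ge j)\ge\frac{e^{-j-1}}{12I+18}.\tag{7}$$

Set $K_0=j+2+\log(12I+18)$, and note that $1\le K_0\le C(1+I)$. For $K'\ge K_0-1$, (7) gives $\mathcal A_X(K')\ge j$. For smaller $K'$, we have $\mathcal A_X(K')\ge-I'\ge j-6B$ and $1-e^{K'-K_0}\ge1/2$. By (4),
$$\mathcal R(X)\ge j-h(K_0,12B).$$
Since $K_0-j\le CM$, it remains to prove that

$$h(K_0,12B)\le K_0+C\big(\sqrt{K_0H}+H\big).\tag{8}$$

*Step 2: the test priors.* Define
$$\eta=\tfrac12\sqrt{H/(K_0+H)},\qquad n=\lceil e^{K_0}\rceil,\qquad K=\log(n/\eta),$$
so that $K_0\le K\le K_0+CM$. Let $\tau=\sqrt{2(K+M+2)}$, $\mu=\sqrt{2(M+2)}$ and $r_0=\tau+\mu$. For $r_0^2\le r^2\le\max\{r_0^2,6B\}$, consider the prior $\Pi^r$ on $\mathbb R^n$ that has mass $1-\eta$ at the origin and mass $e^{-K}$ at each of $re_1,\dots,re_n$.

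Let $F$ be the event that $|Z_i|<\tau$ whenever $\theta_i^\star=0$ and $|Z_i|<\mu$ whenever $\theta^\star_i\ne0$. Then $\mathbb P(F^c\mid\theta^\star)\le2e^{-M-2}$. On $F$, thresholding the coordinates of $Y$ at $\tau$ recovers $\theta^\star$. By (6), $\Pi^r\in\mathfrak P(C_0B,M)$.

The event $F\cap\{\theta^\star\ne0\}$ has probability at least $\eta/2$. We fix an outcome in it at which the chosen $D$-posterior $P^r$ satisfies $\mathbb E_{P^r}|\theta-\theta^\star|^2\le2W/\eta$. Distinct support points are at least $r$ apart, so
$$P^r(\theta\ne\theta^\star)\le\frac{2W}{\eta r^2}.$$
After relabeling, $\theta^\star=re_1$. The payoff (5) at this outcome is
$$X^r(\theta^\star)=0,\qquad X^r(0)=-\tfrac12r^2-rZ_1,\qquad X^r(re_i)=-r^2+r(Z_i-Z_1)\quad(i\ne1).$$
Because $r\ge\tau+\mu\ge2\mu$, we have $-2r^2\le X^r\le0$.

*Step 3: a doubling argument.* Since $X^r\le0$, we have $D(P^r\|\Pi^r)\le1-\mathcal R(X^r)$. Applying (D2) to the map $\theta\mapsto\mathbb 1_{\{\theta=\theta^\star\}}$ yields

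$$h(K,4r^2)\le-\mathcal R(X^r)+9W/\eta.\tag{9}$$

We bound $-\mathcal R(X^r)$ in two ways. First, the prior is feasible in (1), so $-\mathcal R(X^r)\le r^2/2+r\mu+2\eta r^2$. At $r=r_0$, (9) becomes
$$h(K,4r_0^2)\le K_0+C\big(\sqrt{K_0M}+M+\eta K_0+W/\eta\big).$$
Second, (4) gives $-\mathcal R(X^r)\le h(K,2r^2)$, so
$$h(K,4r^2)\le h(K,2r^2)+9W/\eta.$$
If $4r_0^2<12B$, we apply this with $r^2=2r_0^2,4r_0^2,\dots$ until $4r^2\ge12B$. Since $r_0^2\ge M$, this takes at most $C\log(eB/M)$ steps. In either case,
$$h(K_0,12B)\le h(K,12B)\le K_0+C\big(\sqrt{K_0M}+M+\eta K_0+H/\eta\big).$$
Our choice of $\eta$ now gives (8). ∎

### 3.2 Competitive and Consistent Divergences

We can now prove our main result. Its conclusion makes no assumption on how the data were generated.

**Theorem 4 (Rigidity).** *Let $D$ be an $L$-competitive divergence. Let $(\Pi,X)$ be any problem for which*
$$B\triangleq3+\log\mathbb E_\Pi\big[e^{2(X-\mathbb E_\Pi[X])}\big]$$
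*is finite, and set $I=D_{\rm KL}(\Pi_X\|\Pi)$. Then every $D$-posterior $P$ satisfies*

$$D_{\rm KL}(P\|\Pi_X)\le\Delta\triangleq C\left(\sqrt{L\,I\log B}+L\log B\right).$$

**Proof.** We may assume that $\mathcal E(X)=0$. Then $B=3+\log\mathbb E_{\Pi_X}[e^X]+2I'$, and Jensen's inequality gives $I+I'\le B$.

Take $M=\log B$. Every test prior in $\mathfrak P(C_0B,M)$ has Bayesian error at most $4C_0Be^{-M}=4C_0$. Lemma 3 therefore applies with $W=(1+4C_0)L$ and gives

$$\mathcal R(X)\ge-C\big(\sqrt{LI\log B}+L\log B\big).\tag{10}$$

Next, let $w$ be the spectrum of $(P,\Pi)$ and let $g(x)=x-5\log(2+x)$. Lemma 2 with $M=1$ and $W=3L$, together with the convexity of $g$, shows that
$$D(P\|\Pi)\ge g\Big(\int K\wedge J\,\mathrm dw\Big)-CL\qquad\text{for every }J.$$
Let $J\to\infty$. Since $D(P\|\Pi)$ is finite, so is $\int K\,\mathrm dw$, and by Lemma 1 this integral is at least $z\triangleq D_{\rm KL}(P\|\Pi)$. We have $g(x')\ge g(x)-2$ whenever $x'\ge x\ge0$, so

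$$D(P\|\Pi)\ge z-5\log(2+z)-CL.\tag{11}$$

Set $x=D_{\rm KL}(P\|\Pi_X)=z-\mathbb E_P[X]$. Since $P$ is a $D$-posterior, (11) gives
$$x\le1-\mathcal R(X)+5\log(2+z)+CL.$$
By (3), $z=x+\mathbb E_P[X]\le2x+\log\mathbb E_{\Pi_X}[e^X]\le2x+B$. Hence $5\log(2+z)\le x/2+C\log B$, and (10) completes the proof. ∎

**Remark 5 (Inherited Behavior).** By (3), every event $E$ with $\Pi_X(E)\le e^{-t}$ satisfies $P(E)\le(\Delta+\log2)/t$. Suppose that $L$ is bounded, $I\gg\log B$, and the Bayesian posterior gives mass at most $e^{-cI}$ to some set. Then the GVI posterior gives that set vanishing mass. Taking the set to be a neighborhood of the true parameter transfers inconsistency and slow contraction from Bayes to GVI, whether they are caused by the prior or by the model.

The next result asks only for consistency, and it has a converse. After rescaling by $N^{-1/2}$, a prior in $\mathfrak P(AN,\delta N)$ describes $N$ observations of a bounded normal mean that Bayes identifies exactly, except with probability $e^{-\delta N}$. We write $\operatorname{osc}X=\sup X-\inf X$.

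**Theorem 6 (Characterization of Consistent Divergences).** *For a sequence of divergences $D_N$ with risk measures $\mathcal R_N$, the following are equivalent.*

- *(a) For all $A,\delta>0$, the error of $D_N$ is $o(N)$ uniformly over $\mathfrak P(AN,\delta N)$.*
- *(b) For all $A>0$, we have $|\mathcal R_N(X)-\mathcal E(X)|=o(N)$ uniformly over all problems with $\operatorname{osc}X\le AN$.*
- *(c) For all $A,\delta>0$, we have $P(E)\to0$ uniformly over all problems with $\operatorname{osc}X\le AN$, all $D_N$-posteriors $P$, and all events with $\Pi_X(E)\le e^{-\delta N}$.*

**Proof.** Assume (a). Fix $A\ge1\ge\delta>0$, and put $B=AN$, $M=\delta N$ and $J=\lceil B\rceil$. Let $W=o(N)$, with $W\ge1$, bound the error on $\mathfrak P(2C_0B,M)$. If $\operatorname{osc}X\le B$, then $\mathcal A_X(K)\le\mathcal E(X)+K\wedge J$ by (3), and $I+I'=\mathbb E_{\Pi_X}[X]-\mathbb E_\Pi[X]\le B$. Lemma 3 gives the lower bound, and Lemmas 1 and 2 the upper bound, in
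$$-C\big(\sqrt{A\delta}+\delta\big)N-o(N)\le\mathcal R_N(X)-\mathcal E(X)\le\delta N+o(N).$$
Since $\delta$ is arbitrary, (b) follows.

Assume (b), and let $X'=X+\delta N\mathbb 1_E$. Then $\mathcal R_N(X')\ge\mathcal R_N(X)-1+\delta NP(E)$, while $\mathcal E(X')\le\mathcal E(X)+\log2$. This proves (c).

Finally, assume (c) and take a prior in $\mathfrak P(AN,\delta N)$. By a union bound, the payoff (5) satisfies $\operatorname{osc}X\le10AN$ with probability at least $1-e^{-AN}$. By Markov's inequality, $\Pi_X(\theta\ne\theta^\star)\le e^{-\delta N/2}$ with probability at least $1-e^{-\delta N/2}$. Hence $\mathbb E[P_Y(\theta\ne\theta^\star)]\to0$ uniformly. Since $|\theta-\theta^\star|^2\le4AN$, this proves (a). ∎

### 3.3 Examples

Condition (b) is easy to check. Let $X_N=N\mathbb 1_{\{1\}}$ under the two-point prior with $\Pi(\{1\})=e^{-N}$. Then $\mathcal E(tX_N)=(t-1)^+N+O(1)$ for every $t>0$.

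**Rényi divergences of order $\alpha\ge1$.** These lie between $D_{\rm KL}(P\|\Pi)$ and $\log\|\mathrm dP/\mathrm d\Pi\|_\infty$. Conditioning the prior on the event in (7) shows that $0\le\mathcal E(X)-\mathcal R(X)\le1+\log(12I+18)$. They therefore satisfy (a), but by (c) they correct no exponential failure of Bayes.

**Bounded divergences and Rényi divergences of order $\alpha<1$.** Here $D(\tfrac12P+\tfrac12\Pi\,\|\,\Pi)$ is bounded. With any multiplier of order $o(N)$, we obtain $\mathcal R_N(X_N)\ge N/2-o(N)$. Thus (a) fails: these divergences are inconsistent along correctly specified problems that Bayes solves with exponentially small error.

**CGVI.** For any divergence and any deterministic tolerances $\varepsilon_N$, the risk measure $\mathcal R_N$ is positively homogeneous. It cannot match $\mathcal E$ at both $X_N$ and $2X_N$, so (a) fails again.

## 4. The Price of Robustness under Prior Misspecification

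The test priors of Section 3 are discrete and vary with the scale of the problem. In this section, we show that the same conflict arises between two fixed Gaussian priors, and we quantify it exactly.

### 4.1 Gaussian Priors of Sobolev Type

We observe $Y_i=\theta_i^\star+N^{-1/2}Z_i$ for $i\ge1$, where the $Z_i$ are independent standard normal variables. The prior is $\Pi^{(a)}=\bigotimes_i\mathcal N(0,\lambda_i)$ with $\lambda_i=i^{-1-2a}$. Up to an additive constant, the log-likelihood is

$$X(\theta)=\sqrt N\langle Z,\theta-\theta^\star\rangle-\tfrac N2\|\theta-\theta^\star\|^2.$$

For almost every $Z$, this is defined for almost every $\theta$ under the prior. We therefore consider only posteriors that are absolutely continuous with respect to the prior. The *posterior risk* of a measurable choice of posteriors is $\mathbb E\int\|\theta-\theta^\star\|^2\,\mathrm dP_Y$.

We call $\theta^\star$ *$s$-regular* if $\sum_{i>k}(\theta_i^\star)^2$ lies between two constant multiples of $(k+1)^{-2s}$ for all $k\ge0$. Almost every draw from $\Pi^{(s)}$ is $s$-regular. For $0<s\le a$, the Bayesian posterior risk has order $N^{-2s/(2a+1)}$. When $s<a$, this is polynomially worse than the minimax rate $N^{-2s/(2s+1)}$.

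From now on, constants may depend on $a$, $s$ and the regularity constants, but not on $N$ or $D$. Define

$$q=2a+1-2s,\qquad b=\frac sq,\qquad u(K)=N(1+K)^{-2b},\qquad v(K)=\big(N(1+K)\big)^{1/(2a+2)},$$

and let $\rho(Q)=N\,\mathbb E_Q\|\theta-\theta^\star\|^2$. The functions $u$ and $v$ measure underfitting and overfitting at information level $K$. Direct substitution gives

$$Nv^{-2s}=u^{1/(1+2b)}\,v^{2b/(1+2b)}.\tag{12}$$

It follows that $u+v\ge N^{1/(2s+1)}$, and that $v\le u$ whenever $u\ge N^{1/(2s+1)}$. We prove the following estimates in Appendix A.

**Lemma 7 (Gaussian Estimates).** *Let $0<s\le a$ and let $\theta^\star$ be $s$-regular. There are a random variable $\Xi\ge1$ with $\mathbb E[\Xi]\le C$ and an event $\Omega$ with $\mathbb P(\Omega)\ge1/2$, both determined by $Z$, such that the following hold for all $N\ge1$ and $K\ge0$, with $u=u(K)$ and $v=v(K)$. Every $Q$ with $D_{\rm KL}(Q\|\Pi^{(a)})\le K$ satisfies:*

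1. *$\rho(Q)\ge cu$;*
2. *$\mathbb E_Q[X]\le-\rho(Q)/4+C\,\Xi\,(u+v)$;*
3. *on $\Omega$, $\mathbb E_Q[X]\le\delta v+C_\delta\,\rho(Q)$ for every $\delta>0$.*

*Moreover:*

4. *some such $Q$ satisfies $\mathbb E_Q[X]\ge-C\,\Xi\,(u+v)$;*
5. *on $\Omega$, $\mathcal A_X(K)\ge cv-Cu$.*

### 4.2 The Exact Exchange Rate

Fix $0<s<a$ and $b=s/(2a+1-2s)$. We compare two problems:

- the *misspecified problem*, with prior $\Pi^{(a)}$ and an $s$-regular parameter;
- the *correct problem*, with prior $\Pi^{(b)}$ and a $b$-regular parameter.

In both, the Bayesian posterior risk has order
$$r_N\triangleq N^{-2s/(2a+1)}=N^{-2b/(2b+1)}.$$

**Theorem 8 (Price of Robustness).** *Let $\gamma=1/(4b(b+1))$. There are constants $c$, $C$ and $N_0$ such that the following hold for all $N\ge N_0$ and $G\ge1$.*

1. *Let $D$ be any divergence, possibly depending on $N$. If some choice of $D$-posteriors has posterior risk at most $r_N/G$ in the misspecified problem, then every choice has posterior risk at least $c\,G^\gamma r_N$ in the correct problem.*
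2. *If $r_N/G\ge N^{-2s/(2s+1)}$, then CGVI with the constraint $D_{\rm KL}(P\|\Pi)\le\varepsilon$, where $1+\varepsilon=Nr_NG^{1/(2b)}$, has posterior risk at most $Cr_N/G$ in the misspecified problem and at most $CG^\gamma r_N$ in the correct problem.*

**Proof.** We use the subscript 1 for the misspecified problem and 2 for the correct one. Lemma 7 applies to both, and they share the same function $u$. With $K_N=Nr_N=N^{1/(2b+1)}$, we have

$$v_2=K_N\,(u/K_N)^{-\gamma}.\tag{13}$$

First consider either problem at an outcome in its event $\Omega$. Let $P$ be a $D$-posterior with spectrum $w$ and $\rho(P)<\infty$, and put $\bar u=\int u\,\mathrm dw$ and $\bar v=\int v\,\mathrm dw$. Applying parts 1 and 3 of Lemma 7 to the components $Q_K$ of $P$ gives
$$\bar u\le C\rho(P)\qquad\text{and}\qquad\mathbb E_P[X]\le\delta\bar v+C_\delta\,\rho(P).$$
On the other hand, part 2 of Lemma 1, applied within the same problem, and part 5 of Lemma 7 give
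$$\mathbb E_P[X]+1\ge\int\mathcal A_X\,\mathrm dw\ge c\bar v-C\bar u.$$
In particular, $\bar v$ is finite. Choosing $\delta=c/2$, we conclude that

$$\max\{\bar u,\ \bar v,\ \mathbb E_P[X]\}\le C\,(1+\rho(P)).\tag{14}$$

To prove the first statement, let the posterior risk in the correct problem be $Lr_N<\infty$. Since $\mathbb P(\Omega_j)\ge1/2$, we can fix an outcome in $\Omega_j$ for each problem at which the posteriors satisfy
$$\rho_1\triangleq\rho(P_1)\le2K_N/G\qquad\text{and}\qquad\rho_2\triangleq\rho(P_2)\le2LK_N.$$
Since $u+v_2\ge K_N$, (14) shows that $L\ge c$ once $N\ge N_0$.

We now transfer each posterior to the other problem. Let $w_j$ be the spectrum of $P_j$, and let $D_j$ be its divergence from its own prior. By Lemma 1,
$$\int\mathcal A_{X_2}\,\mathrm dw_1-D_1\le\mathbb E_{P_2}[X_2]-D_2+1,\qquad\int\mathcal A_{X_1}\,\mathrm dw_2-D_2\le\mathbb E_{P_1}[X_1]-D_1+1.$$
The divergences cancel when we add these inequalities. Part 5 of Lemma 7 and (14) then yield
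$$\int v_2\,\mathrm dw_1\le C(1+\rho_1+\rho_2)\le CLK_N.$$
By (13), Jensen's inequality and the bound $\int u\,\mathrm dw_1\le C\rho_1$,
$$\int v_2\,\mathrm dw_1\ge K_N\Big(K_N^{-1}\int u\,\mathrm dw_1\Big)^{-\gamma}\ge c\,K_NG^\gamma.$$
Thus $L\ge cG^\gamma$.

For the second statement, a CGVI solution exists: it is the Gibbs posterior whose KL divergence from the prior equals $\varepsilon$. Parts 2 and 4 of Lemma 7 with $K=\varepsilon$ show that every CGVI posterior satisfies $\rho(P)\le C\,\Xi\,(u+v)$. Here $u=K_N/G$ and $v_2=K_NG^\gamma\ge u$. Moreover, $v_1\le u$ because $u\ge N^{1/(2s+1)}$. Taking expectations completes the proof. ∎

Consequently, a sequence of divergences that attains the minimax rate for every correctly specified prior $\Pi^{(b)}$ does not improve the Bayesian rate for any oversmoothing prior $\Pi^{(a)}$.

**Remark 9 (Constraints Versus Learning Rates).** For the Gibbs posterior with a deterministic learning rate $\beta\ge1$, conjugacy gives a squared bias of order $(N\beta)^{-2s/(2a+1)}$ in the misspecified problem. It gives a variance of order $(N\beta)^{1/(2b+1)}/N$ in the correct one. A gain of $G$ therefore costs a factor of order at least $G^{1/(2b)}=(G^\gamma)^{2b+2}$. For example, if $a=3/2$ and $s=1$, then $b=1/2$. A fixed learning rate then pays $G$, whereas CGVI pays the optimal $G^{1/3}$.

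### 4.3 Divergences Tailored to the Prior

Theorem 8 uses the same divergence in both problems. Our final result shows that this hypothesis is necessary. The penalty below is a measure-valued version of the one used by van de Geer (2001) for least squares.

**Proposition 10 (Adaptation for a Known Prior).** *For each $a>0$ there is a constant $A_a$ such that the divergence*
$$D(P\|\Pi)=A_a\big[v(D_{\rm KL}(P\|\Pi))-v(0)\big]$$
*has the following property under the prior $\Pi^{(a)}$. For every $0<s\le a$ and every $s$-regular $\theta^\star$, its posteriors satisfy $\mathbb E_P\|\theta-\theta^\star\|^2=O(N^{-2s/(2s+1)})$ in probability.*

**Proof.** We use the same noise sequence $Z$ for all $N$. By (17) in Appendix A, almost surely for large $N$, the objective value of every feasible $P$ is at most $-\rho(P)/8+A_av(0)$. Choose $K$ so that $u=v=N^{1/(2s+1)}$. By part 4 of Lemma 7, the optimal value is at least $-C\,\Xi\,N^{1/(2s+1)}+A_av(0)$. Hence every $D$-posterior satisfies $\rho(P)\le C\,\Xi\,N^{1/(2s+1)}$. ∎

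## 5. Conclusions

A data processing divergence registers how much prior mass lies at each level of the payoff, but not where that mass lies. It therefore charges the same price for escaping a wrong prior as for fitting noise under a correct one. We have shown that this forces every competitive divergence to reproduce Bayes' rule to leading order. When some efficiency can be sacrificed, the constrained formulation of Javeed, Kouri and Surowiec makes the optimal trade in the Gaussian problems of Section 4.

Robustness without this cost requires further information. Proposition 10 supplies it by tailoring the divergence to the prior. Our lower bounds also do not cover Wasserstein distances, mean-field families, or tolerances chosen from the data. We do not know whether the order $\sqrt I$ in Theorem 4 can be improved.

## Appendix A. Auxiliary Results for Gaussian Priors

In this appendix, we prove Lemma 7. We write $\Pi=\Pi^{(a)}$ and $\kappa=1+K$. The subscripts $\le k$ and $>k$ denote coordinate projections. By (12) and Young's inequality,

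$$Nv^{-2s}\le u+v\qquad\text{and}\qquad Nv^{-2s}\le\delta v+C_\delta u\quad\text{for every }\delta>0.\tag{15}$$

### A.1 The Noise Variables

Let $S_k=\langle Z_{>k},\theta^\star\rangle$ and define

$$\Xi=1+\sup_{k\ge1}\max\Big\{\frac{\|Z_{\le k}\|^2}{k},\ \ k^{2a}\sum_{i>k}\lambda_iZ_i^2,\ \ k^{2s-1}S_k^2\Big\}.$$

The supremum of the first term is integrable because $\mathbb E(\|Z_{\le k}\|^2/k-1)^4\le Ck^{-2}$. Summing over dyadic blocks bounds the second term by a constant times that supremum. The supremum of the third term is integrable because $\mathbb E(k^{2s-1}S_k^2)^2\le Ck^{-2}$. Thus $\mathbb E[\Xi]\le C$.

The same bounds show that, almost surely as $k\to\infty$, the first term tends to one, the second has a limit superior bounded in terms of $a$ alone, and the third tends to zero. In particular, $\inf_k\|Z_{\le k}\|^2/k>0$ a.s. We can therefore choose constants for which
$$\Omega=\{\Xi\le C\ \text{ and }\ \|Z_{\le k}\|^2\ge ck\ \text{ for all }k\}$$
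has probability at least $1/2$.

### A.2 Proof of Parts 1–3

Under $\Pi$, the variable $\langle z,\theta\rangle$ is normal with variance $\sum_i\lambda_iz_i^2$. By (3),
$$|\mathbb E_Q\langle z,\theta\rangle|\le\Big(2K\sum_i\lambda_iz_i^2\Big)^{1/2}.$$
In particular, $\|(\mathbb E_Q\theta)_{>n}\|\le\sqrt{2K\lambda_n}=\sqrt{2Kn^{-q}}\,n^{-s}$. For $n=\lceil(C\kappa)^{1/q}\rceil$ with $C$ large, this is at most $\|\theta^\star_{>n}\|/2$. Hence $\rho(Q)\ge cNn^{-2s}\ge cu$, which is part 1.

Next, split the noise term in $X$ at an index $k$. Using the Cauchy–Schwarz inequality for the first $k$ coordinates and the preceding display for the rest, we obtain

$$\mathbb E_Q[X]\le-\frac{\rho(Q)}2+\|Z_{\le k}\|\sqrt{\rho(Q)}+\Big(2NK\sum_{i>k}\lambda_iZ_i^2\Big)^{1/2}+\sqrt N\,|S_k|.\tag{16}$$

Take $k=\lceil Tv\rceil$ with $T\ge1$. Since $\sqrt{N\kappa}=v^{a+1}$ and $v\ge1$, the last three terms sum to at most
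$$\sqrt{2\Xi}\,\Big(\sqrt{Tv\,\rho(Q)}+T^{-a}v+\sqrt{Tv\cdot Nv^{-2s}}\Big).$$
With $T=1$, (15) gives part 2.

On $\Omega$, choose $T$ so that the middle term contributes at most $\delta v/3$. By Young's inequality and (15), the other two contribute at most $2\delta v/3+C_\delta(\rho(Q)+u)$. Together with part 1, this proves part 3.

Finally, when $T=1$ we have $k\ge N^{1/(2a+2)}$. The limits in Section A.1 then turn (16) into
$$\mathbb E_Q[X]\le-\rho(Q)/4+C_av+o(1)(u+v),$$
almost surely as $N\to\infty$ and uniformly in $K$ and $Q$, where $C_a$ depends only on $a$. Set $A_a=C_a+1$. By part 1, almost surely for large $N$,

$$\mathbb E_Q[X]\le-\rho(Q)/8+A_a\,v\big(D_{\rm KL}(Q\|\Pi)\big)\qquad\text{whenever }D_{\rm KL}(Q\|\Pi)<\infty.\tag{17}$$

### A.3 Proof of Parts 4 and 5

Let $\omega\in(0,1/6]$ be a small constant, chosen below. If $\kappa\le1/\omega$, then $u\ge cN$, $v\le CN$ and $\mathbb E_\Pi[X]\ge-C\,\Xi N$. Both claims then hold with $Q=\Pi$.

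Suppose that $\kappa>1/\omega$. Let $k=\lceil v\rceil$, $n=\min\{k,\lfloor(\omega\kappa)^{1/q}\rfloor\}$ and $t\in[0,1/2]$. Given $Z$, let $Q$ be the law of
$$\theta=\theta^\star_{\le n}+\xi+tN^{-1/2}Z_{\le k},$$
where the $\xi_i\sim\mathcal N(0,\lambda_i\wedge\lambda_n)$ are independent. The formula for the KL divergence between Gaussian measures gives

$$D_{\rm KL}(Q\|\Pi)\le\frac12\sum_{i\le n}\log\frac{\lambda_i}{\lambda_n}+\sum_{i\le n}\frac{(\theta_i^\star)^2}{\lambda_i}+\frac{t^2\|Z_{\le k}\|^2}{N\lambda_k}.$$

The first sum is at most $Cn\le Cn^q$, and summing over dyadic blocks bounds the second by $Cn^q$. The last term is at most $Ct^2\,\Xi\kappa$. We choose $\omega$ so that the two sums contribute at most $\kappa/12$.

Put $\zeta=\xi-\theta^\star_{>n}$ and $\Gamma=Nn^{-2s}$. Then $\Gamma\le Cu+Nv^{-2s}$ and $N\,\mathbb E_Q\|\zeta\|^2\le C\Gamma$. Moreover,

$$X(\theta)\ge\sqrt N\langle Z,\xi\rangle-\sqrt{\Xi k\Gamma}+(t-t^2)\|Z_{\le k}\|^2-N\|\zeta\|^2.\tag{18}$$

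For $t=0$, we have $D_{\rm KL}(Q\|\Pi)\le K$. Taking the expectation of (18) and using (15) proves part 4.

On $\Omega$, choose a constant $t>0$ so small that $D_{\rm KL}(Q\|\Pi)\le\kappa/6$. With $Q$-probability at least $3/8$, we have both $\langle Z,\xi\rangle\ge0$ and $\|\zeta\|^2\le8\,\mathbb E_Q\|\zeta\|^2$. In that case, (18) and (15) give $X\ge cv-Cu$. By (3), the event $E=\{X\ge cv-Cu\}$ satisfies
$$\log\frac1{\Pi(E)}\le\frac83\Big(\frac\kappa6+\log2\Big)\le K,$$
because $\kappa\ge6$. Hence $\Pi(\cdot\mid E)\le e^K\Pi$, which proves part 5. ∎

## References

P. G. Bissiri, C. C. Holmes and S. G. Walker. A general framework for updating belief distributions. *J. R. Stat. Soc. B*, 78:1103–1130, 2016.

I. Castillo. Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.*, 2:1281–1299, 2008.

R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

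P. Grünwald and J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. *Mach. Learn.*, 66:119–149, 2007.

A. S. Javeed, D. P. Kouri and T. M. Surowiec. A risk management perspective on statistical estimation and generalized variational inference. arXiv:2310.17376, 2023.

J. Knoblauch, J. Jewson and T. Damoulas. An optimization-centric view on Bayes' rule: Reviewing and generalizing variational inference. *J. Mach. Learn. Res.*, 23(132):1–109, 2022.

M. Kupper and W. Schachermayer. Representation results for law invariant time consistent functions. *Math. Financ. Econ.*, 2:189–210, 2009.

S. Kusuoka. On law invariant coherent risk measures. *Adv. Math. Econ.*, 3:83–95, 2001.

D. Lacker. Law invariant risk measures and information divergences. *Depend. Model.*, 6:228–258, 2018.

K. McAlinn and K. Takanashi. When is generalized Bayes Bayesian? A decision-theoretic characterization of loss-based updating. arXiv:2602.01573, 2026.

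T. Mildner, P. Giampouras and T. Damoulas. Rates of convergence of generalised variational inference posteriors under prior misspecification. arXiv:2510.03109, 2025.

J. E. Shore and R. W. Johnson. Axiomatic derivation of the principle of maximum entropy and the principle of minimum cross-entropy. *IEEE Trans. Inform. Theory*, 26:26–37, 1980.

R. Trésor, T. van de Laar and B. de Vries. Reformulation invariance and the axiomatic foundations of inference. arXiv:2606.21551, 2026.

S. van de Geer. Least squares estimation with complexity penalties. *Math. Methods Statist.*, 10:355–374, 2001.

A. W. van der Vaart and J. H. van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.*, 36:1435–1463, 2008.

J. Westerhout and H. D. Nguyen. Exact solutions to unrestricted generalized variational inference problems. arXiv:2606.25492, 2026.

X. Zhu and N. Srebro. Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification. arXiv:2503.02110, 2025.
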